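# Rates for Matching Estimates from One Acceptance Inequality

Claude

*Autonomous unpublished manuscript*

## Summary

Yatracos (2021) estimates the input $\theta$ of a sampler by comparing, in Kolmogorov distance, the observed sample with samples simulated on a finite set of candidates. His main result gives the same entropy rate for the Minimum Matching Distance Estimate and the Maximum Matching Support Probability Estimate. One short proof is given here for both estimates, with observations in $R^d$, $d\ge 1$. The two estimates satisfy a common inequality that is linear in the proportions of accepted samples. Taking its expectation reduces the problem to a single two-sample distance, whose mean is bounded by reflecting random signs. No inequality of Dvoretzky-Kiefer-Wolfowitz type and no limit theorem is used. The original finite-sample bound is recovered with its constants, and the number of repeated samples is arbitrary. For a cube of parameters in $R^m$, the same inequality removes the logarithm from the rate of the first estimate.

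*Some key words:* Bounded differences; Data-Generating Experiment; Kolmogorov entropy; Matching estimates; Reflection

## 1 Introduction

In a Data-Generating Experiment (DGE) one can sample from every member of a family $\{F_t,\ t\in\Theta\}$ but cannot evaluate these c.d.fs. Yatracos (2021), hereafter [Y], studies two estimates of the parameter $\theta$ behind the data:

a) the Minimum Matching Distance Estimate (MMDE), the candidate whose simulated sample is nearest to the data;

b) the Maximum Matching Support Probability Estimate (MMSPE), the candidate whose simulated samples fall most often within $\epsilon$ of the data.

With $n$ observations and $N_n$ candidates, the error of either estimate is at most of the order of the discretization error plus $\sqrt{\ln N_n/n}$ ([Y], Propositions 7.1, 7.3, 7.5 and Corollary 7.1). This is the result proved here, as Proposition 4.1.

The estimates are treated separately in [Y]. For MMDE, triangle inequalities lead to the empirical c.d.f. of the *selected* sample. This is controlled with the inequality of Dvoretzky, Kiefer and Wolfowitz (1956) in the sharp form of Massart (1990), or with that of Kiefer and Wolfowitz (1958) when $d>1$. Most of the work is in these theorems. MMSPE takes another lemma and four propositions, in which the observed empirical c.d.f. and the support proportions are replaced by their limits. The two propositions for real observations also use a limit theorem of Raghavachari (1973) and an additional assumption on the model.

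The proof below has two steps. Lemma 3.1 removes the selection, the repetitions and the difference between the estimates, all by linearity of expectation. Lemma 3.2 bounds the tails of one matching distance, in every dimension at once. The only probability inequality quoted without proof, besides Jensen's, is the general bounded differences inequality. A reader who accepts the theorems quoted in [Y] needs only the first step; see Remark 4.2.

The ingredients have precedents. Accepting one nearby point of a net while rejecting all distant points is the scheme of Le Cam (1973) and Birgé (1983). Acceptance probabilities are used similarly in Approximate Bayesian Computation (ABC) by Frazier *et al.* (2018) and Nguyen (2026). Entropy rates for minimum distance estimates are in Yatracos (1985).

Symmetrization (see Giné and Zinn, 1984) is combined with bounded differences by Gretton *et al.* (2012) for kernel two-sample statistics, and by Legramanti *et al.* (2025) for ABC. On the line, Daskalakis *et al.* (2011) obtain a Dvoretzky-Kiefer-Wolfowitz bound from martingales and bounded differences, and Reeve (2024) gives a short proof of the sharp bound. The reflection argument is Lévy's, and maximal inequalities for sums with several indices go back to Wichura (1969). What is added here is the common inequality (4) and the resulting proof for both Matching estimates.

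Section 2 has the definitions, section 3 the two lemmas and section 4 the rates. Proofs are in section 5.

## 2 The Two Matching Methods

Let $(\Theta,d_\Theta)$ be a metric space and let $F_t$, $t\in\Theta$, be c.d.fs on $R^d$, not necessarily continuous. Write $\|\cdot\|$ for the supremum norm, so that $\|F-G\|$ is the Kolmogorov distance, and $\hat F_{\mathbf Y}$ for the empirical c.d.f. of a sample $\mathbf Y$.

The data $\mathbf X$ are $n$ i.i.d. vectors from $F_\theta$. The candidates form a nonrandom set $\Theta_n^*\subseteq\Theta$ with $N_n<\infty$ elements. For each candidate $t$ the sampler returns $\mathbf X_1^*(t),\dots,\mathbf X^*_{N_{rep}}(t)$. Each of these consists of $n$ i.i.d. vectors from $F_t$ and is independent of $\mathbf X$. The simulated samples need not be independent of one another. Put

$$\Delta(t)=\|F_t-F_\theta\|,\qquad D_j(t)=\|\hat F_{\mathbf X_j^*(t)}-\hat F_{\mathbf X}\|,\qquad D(t)=D_1(t),$$

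$$p_\epsilon(t)=\frac1{N_{rep}}\sum_{j=1}^{N_{rep}}I\{D_j(t)\le\epsilon\}.$$

**Definition 2.1** *With $N_{rep}=1$ and $\gamma_n\ge0$, an MMDE is a measurable choice of candidate such that*

$$D(\hat\theta_{MMDE})\le\min_{t\in\Theta_n^*}D(t)+\gamma_n.\tag{1}$$

**Definition 2.2** *With any $N_{rep}\ge1$ and tolerance $\epsilon>0$, an MMSPE is a measurable choice of candidate such that*

$$p_\epsilon(\hat\theta_{MMSPE})=\max_{t\in\Theta_n^*}p_\epsilon(t).\tag{2}$$

## 3 From Two Methods to One Inequality

Let $\tilde\theta$ be either estimate, with the following convention. For MMSPE, $\epsilon$ is its tolerance and $\gamma=0$. For MMDE, $\epsilon\ge0$ is *any* number and $\gamma=\gamma_n$. In both cases

$$p_{\epsilon+\gamma}(\tilde\theta)\ge p_\epsilon(s)\qquad\text{for every } s\in\Theta_n^*.\tag{3}$$

For MMSPE this is (2). For MMDE it says that $D(s)\le\epsilon$ implies $D(\tilde\theta)\le\epsilon+\gamma_n$, which is true by (1).

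**Lemma 3.1** *For nonrandom $s\in\Theta_n^*$ and $B\subseteq\Theta_n^*$,*

$$I\{\tilde\theta\in B\}\le 1-p_\epsilon(s)+\sum_{t\in B}p_{\epsilon+\gamma}(t),\tag{4}$$

*and therefore*

$$P[\tilde\theta\in B]\le P[D(s)>\epsilon]+\sum_{t\in B}P[D(t)\le\epsilon+\gamma].\tag{5}$$

Neither the estimate nor $N_{rep}$ appears on the right of (5). It remains to locate $D(t)$ for one fixed $t$.

**Lemma 3.2** *Let $c_d=2^{d+2}/\sqrt\pi$ and $x_+=\max(x,0)$. For each candidate $t$,*

$$\Delta(t)\le E\,D(t)\le\Delta(t)+c_d/\sqrt n,\tag{6}$$

*and for $v\ge0$,*

$$P[D(t)\le\Delta(t)-v]\le e^{-nv^2},\qquad P[D(t)>\Delta(t)+v]\le e^{-(\sqrt n\,v-c_d)_+^2}.\tag{7}$$

## 4 Rates of Convergence

### 4.1 Notation and assumptions

At stage $n$, a totally bounded set $\Theta_{(n)}\subseteq\Theta$ is covered by the least number $N_n$ of balls of radius $a_n$, and $\Theta_n^*$ is the set of their centers. If $\Theta$ is totally bounded, take $\Theta_{(n)}=\Theta$; then $\ln N_n$ is its Kolmogorov entropy at $a_n$. If $\Theta$ is an increasing union of totally bounded sets $\Theta_k$, take $\Theta_{(n)}=\Theta_k$, with $k$ fixed or $k=k(n)\uparrow\infty$.

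Let $s_n(\theta)$ be a candidate nearest to $\theta$, and put

$$b_n(\theta)=\|F_{s_n(\theta)}-F_\theta\|,\qquad b_n=\sup_{\theta\in\Theta_{(n)}}b_n(\theta),\qquad\rho_n=\sqrt{\frac{\ln N_n}{n}}.$$

The assumptions are those of [Y], with the local form of the third written out.

$(\mathcal A1)$ The map $t\mapsto F_t$ is continuous for the Kolmogorov distance.

$(\mathcal A2)$ $a_n\to0$, $N_n\to\infty$ and $\rho_n\to0$.

$(\mathcal A3)$ There are a continuous, strictly increasing $w$ with $w(0)=0$, constants $C_1,C_2>0$ and $\delta\in(0,\infty]$, such that

$$\|F_s-F_t\|\le C_2\,w(d_\Theta(s,t))\quad\text{if } d_\Theta(s,t)\le\delta,$$

$$\|F_s-F_t\|\ge C_1\,w(d_\Theta(s,t))\quad\text{if } \|F_s-F_t\|\le\delta.$$

An error is said to have *uniform upper rate* $r_n$ if, for some constant $C$,

$$\sup_{\theta\in\Theta_{(n)}}P[\text{error}>Cr_n]\to0.$$

### 4.2 Upper bounds for MMDE and MMSPE

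**Proposition 4.1** *a) For all $n$, $\theta$ and $u\ge0$,*

$$P\big[\|F_{\hat\theta_{MMDE}}-F_\theta\|>b_n(\theta)+\gamma_n+u\big]\le K_d\,N_n\,e^{-nu^2/18},\tag{8}$$

*where $K_d=e^{c_d^2/14}$ and $K_1<6$. For $u=6\rho_n$ the bound is $K_d/N_n$. Under $(\mathcal A1)$ and $(\mathcal A2)$, with $\gamma_n\to0$, the radius $b_n(\theta)+\gamma_n+6\rho_n$ tends to zero for each $\theta$ that is eventually in $\Theta_{(n)}$.*

*b) Assume $(\mathcal A2)$. Let $\tilde\theta$ be an MMDE with $\gamma_n=O(b_n+\rho_n)$, or an MMSPE with tolerance $\epsilon_n=b_n+\rho_n$ and any $N_{rep}=N_{rep}(n)\ge1$. Then $\|F_{\tilde\theta}-F_\theta\|$ has uniform upper rate*

$$\max\{b_n,\rho_n\}.\tag{9}$$

*Moreover, $p_{\epsilon_n}(\hat\theta_{MMSPE})\to1$ in probability, uniformly on $\Theta_{(n)}$.*

*c) If $(\mathcal A3)$ also holds, $\|F_{\tilde\theta}-F_\theta\|$ and $d_\Theta(\tilde\theta,\theta)$ have uniform upper rates, respectively,*

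$$\epsilon_n^*=\max\{w(a_n),\rho_n\}\qquad\text{and}\qquad w^{-1}(C\epsilon_n^*),\tag{10}$$

*for a constant $C$. Both tend to zero. When $w(a_n)$ and $\rho_n$ have the same order, $\epsilon_n^*$ has that order. When $a_n=w^{-1}(n^{-1/2})$, $\epsilon_n^*=\rho_n$ for large $n$.*

*d) If $\Theta_{(n)}=\Theta_{k(n)}\uparrow\Theta$, the bounds in b) and c) hold at every $\theta\in\Theta$, eventually in $n$.*

**Remark 4.1** For $d=1$, (8) gives inequality (20) of [Y], where $u\ge0$ is implicit. The tolerance $\epsilon_n$ is exactly that of (33) and (39) in [Y]. Rate (9) is (22), (34) and (40) there, and (10) with d) gives (23), (24), (35), (36) and (41). In [Y], $\epsilon_n^*$ is specified up to a constant factor, which is shown explicitly inside $w^{-1}$ in (10).

**Remark 4.2** Inequality (4) needs no independence, so it also covers dependent observations, as in Remark 7.1 of [Y]. Suppose every sample, observed or simulated, satisfies $P[\|\hat F-F\|>v]\le U_n(v)$, where $F$ is the c.d.f. of its observations. The triangle inequality gives $P[|D_j(t)-\Delta(t)|>2v]\le2U_n(v)$. Take expectations in (4) with $s=s_n(\theta)$ and $B=\{t:\Delta(t)>\epsilon+\gamma+2v\}$. For both estimates,

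$$P[\Delta(\tilde\theta)>\epsilon+\gamma+2v]\le2N_nU_n(v)\qquad\text{whenever }\epsilon\ge b_n(\theta)+2v.$$

With the bounds $U_n$ quoted in [Y], this replaces Lemma 3.2. For example, Massart's $U_n(v)=2e^{-2nv^2}$ gives $4N_ne^{-nu^2/8}$ on the right of (8).

**Example 4.1** Let $d_\Theta$ be the distance of the sup-norm $|\cdot|$ on $R^m$, and assume $(\mathcal A3)$ with $w(a)=a$.

a) Let $\Theta_{(n)}=[-L_n/2,L_n/2]^m$, with $1\le L_n\le\sqrt n$, and $a_n=n^{-1/2}$. Then $N_n\le n^m$, and both estimates have upper rate $\sqrt{\ln n/n}$. For unknown $m$, use nested cubes of dimension $m_n\uparrow\infty$, with $m_n\ln n=o(n)$. The rate becomes $\sqrt{m_n\ln n/n}$. These are the rates of Example 7.1 in [Y].

b) More is true for a fixed cube $\Theta=[-L/2,L/2]^m$. With candidates $\Theta\cap n^{-1/2}Z^m$ and $\gamma_n\le n^{-1/2}$, the scaled error $\sqrt n\,|\hat\theta_{MMDE}-\theta|$ is bounded in probability, uniformly in $\theta$. The logarithm disappears because (5) weighs each candidate according to its own distance from $\theta$.

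## 5 Appendix

**Proposition 5.1** (Bounded differences; McDiarmid, 1989) *Let $V$ be a measurable function of $k$ independent random vectors. If changing any one of them changes $V$ by at most $h$, then for $v\ge0$ each of $P[V\ge EV+v]$ and $P[V\le EV-v]$ is at most $\exp\{-2v^2/(kh^2)\}$.*

**Proof of Lemma 3.1:** The right side of (4) is nonnegative. If $\tilde\theta\in B$, the sum contains the term $p_{\epsilon+\gamma}(\tilde\theta)$, so by (3) the right side is at least 1. Since $D_j(t)$ has the law of $D(t)$, taking expectations gives (5). $\square$

**Proof of Lemma 3.2:** Empirical c.d.fs are unbiased, so $E\,D(t)\ge\Delta(t)$ by Jensen's inequality.

For the upper bound, list the vectors of $\mathbf X_1^*(t)$ and then those of $\mathbf X$ as $Z_1,\dots,Z_{2n}$. Let $f_i(y)=I\{Z_i\le y\}$, with coordinatewise order. Let $(f_i')$ be an independent copy of $(f_i)$, and let $\sigma_i$ be fair signs, independent of each other and of everything else. Write $\pm$ for $+$ when $i\le n$ and for $-$ otherwise. The triangle inequality, Jensen's inequality and the symmetry of the independent differences $f_i-f_i'$ give

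$$n\,[E\,D(t)-\Delta(t)]\le E\Big\|\sum_i\pm(f_i-Ef_i)\Big\|\le E\Big\|\sum_i\sigma_i(f_i-f_i')\Big\|\le2E\Big\|\sum_i\sigma_if_i\Big\|.\tag{11}$$

Condition on the $Z_i$, and remove their coordinates one at a time. For $0\le k\le d$ put

$$f_i^{(k)}(y)=\prod_{l\le k}I\{Z_{il}\le y_l\},\qquad M_k=\Big\|\sum_i\sigma_if_i^{(k)}\Big\|.$$

Thus $M_d$ is the last norm in (11), and $M_0=|\sum_i\sigma_i|$.

Fix $k\ge1$, relabel so that $Z_{1k}\le\dots\le Z_{2n,k}$, and let $S_r=\sum_{i\le r}\sigma_if_i^{(k-1)}$. Each set $\{i:Z_{ik}\le y_k\}$ is an initial segment, so

$$M_k\le\max_r\|S_r\|,\qquad M_{k-1}=\|S_{2n}\|.$$

For $x>0$, on the event $\max_r\|S_r\|>x$, reverse all signs after the first $r$ with $\|S_r\|>x$. This permutes the sign vectors in the event. The values of $S_{2n}$ before and after the reversal have average $S_r$, so at least one of them has norm above $x$. Hence $P[M_k>x]\le2P[M_{k-1}>x]$, and integration gives $EM_k\le2EM_{k-1}$. Therefore

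$$EM_d\le2^d\,E\Big|\sum_{i=1}^{2n}\sigma_i\Big|=2^d\cdot2n\binom{2n}{n}4^{-n}\le2^{d+1}\sqrt{n/\pi},$$

by the formula for the mean deviation of a fair binomial and Wallis' bound $\binom{2n}{n}\le4^n/\sqrt{\pi n}$. With (11), this proves (6).

Changing one of the $2n$ vectors $Z_i$ changes $D(t)$ by at most $1/n$. Proposition 5.1 and (6) now give (7). $\square$

**Proof of Proposition 4.1:** Let $\epsilon\ge b_n(\theta)$ and $v\ge0$. In (5) take $s=s_n(\theta)$ and $B=\{t:\Delta(t)>\epsilon+\gamma+v\}$, which does not contain $s$. By (7), for both estimates,

$$P[\Delta(\tilde\theta)>\epsilon+\gamma+v]\le\exp\big\{-\big(\sqrt n\,[\epsilon-b_n(\theta)]-c_d\big)_+^2\big\}+(N_n-1)e^{-nv^2}.\tag{12}$$

It remains to choose $\epsilon$ and $v$.

a) Let $x=\sqrt n\,u$. If $x>c_d$, take $v=(x-c_d)/(2\sqrt n)$ and $\epsilon=b_n(\theta)+u-v$. Then (12) bounds the left side of (8) by $N_ne^{-(x-c_d)_+^2/4}$. This bound is trivially true when $x\le c_d$. By the Cauchy-Schwarz inequality,

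$$\frac{x^2}{18}\le\frac{(x-c_d)_+^2}{4}+\frac{c_d^2}{14},$$

and (8) follows, with $K_1=e^{32/(7\pi)}<4.3$. Once $\theta\in\Theta_{(n)}$ we have $d_\Theta(s_n(\theta),\theta)\le a_n$, so $(\mathcal A1)$ and $(\mathcal A2)$ give $b_n(\theta)\to0$ and $\rho_n\to0$.

b) Take $\epsilon=b_n+\rho_n$ and $v=2\rho_n$ in (12). For all $\theta\in\Theta_{(n)}$,

$$P[\Delta(\tilde\theta)>b_n+3\rho_n+\gamma]\le e^{-(\sqrt{\ln N_n}-c_d)_+^2}+N_n^{-3}\longrightarrow0,\tag{13}$$

which proves (9). By (2), $E[1-p_{\epsilon_n}(\hat\theta_{MMSPE})]\le P[D(s)>\epsilon_n]$. By (7), this is at most the first term on the right of (13).

c) For large $n$, the first inequality of $(\mathcal A3)$ gives $b_n\le C_2w(a_n)$. By b), there is $C'$ such that $\Delta(\tilde\theta)\le C'\epsilon_n^*$ with probability tending to 1 uniformly. Since $\epsilon_n^*\to0$, eventually $C'\epsilon_n^*\le\delta$. On the same event, the second inequality of $(\mathcal A3)$ then gives $d_\Theta(\tilde\theta,\theta)\le w^{-1}(C'\epsilon_n^*/C_1)$. Finally, if $w(a_n)=n^{-1/2}$, then $w(a_n)\le\rho_n$ as soon as $N_n\ge3$.

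d) Every $\theta\in\Theta$ belongs to $\Theta_{k(n)}$ for large $n$. $\square$

**Proof for Example 4.1 b):** Lemmas 3.1 and 3.2 hold for any finite set of candidates. Here each $\theta$ is within $n^{-1/2}$ of a candidate. Thus $(\mathcal A3)$ gives $b_n\le C_2/\sqrt n$ for large $n$, and $\Delta(t)\ge\kappa|t-\theta|$ with $\kappa=\min\{C_1,\delta/L\}$.

For $M>1+C_2+c_d$, use (5) with $s=s_n(\theta)$, $\epsilon=M/\sqrt n-\gamma_n$ and $B=\{t:\Delta(t)>2M/\sqrt n\}$. By (7), for $t\in B$,

$$P[D(t)\le M/\sqrt n]\le e^{-n\Delta(t)^2/4}\le e^{-M^2/2}\,e^{-n\kappa^2|t-\theta|^2/8}.$$

Consequently,

$$P\big[\sqrt n\,|\hat\theta_{MMDE}-\theta|>2M/\kappa\big]\le e^{-(M-1-C_2-c_d)^2}+e^{-M^2/2}\sup_{y\in R^m}\sum_{z\in Z^m}e^{-\kappa^2|z-y|^2/8}.$$

The supremum is finite, since the sum is continuous and periodic in $y$. The right side does not depend on $n$ or $\theta$, and tends to zero as $M\to\infty$. $\square$
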